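\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Hh}{\mathcal{H}^2}
\newcommand{\G}{\mathcal{G}}
\newcommand{\GLT}{\sim_{\mathrm{GLT}}}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of the $L^2$ Isomorphism Theorem\\
for Generalized Locally Toeplitz Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Locally Toeplitz (GLT) sequences describe the asymptotic spectra of
matrices obtained by discretizing differential equations. Kiran Kumar and
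Sarathkumar introduced an operator version of these sequences. Their main theorem
states that the space $\G$ of GLT operators, modulo zero-distributed operators, is
isometrically isomorphic to $L^2([0,1]\times[-\pi,\pi])$. Their argument goes
through the completeness of a larger space of operators. We give a short proof which
avoids this step. One explicit linear formula attaches an operator, possibly
unbounded, to each square-integrable symbol, and Parseval's identity computes its
seminorm. We deduce that truncations of GLT operators are GLT sequences, and we
recover the limit formula for the Fourier coefficients of the symbol under the
original uniform integrability hypothesis. We also show that the larger space is
complete but, contrary to what was asserted, is not a Hilbert space.
\end{abstract}

\section{Introduction}

Discretizing a linear differential equation on finer and finer grids produces linear
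systems $A_nu_n=f_n$ of growing size. The performance of iterative solvers for these
systems depends on how the eigenvalues and singular values of $A_n$ are distributed.
In many cases this distribution is described by one function $\kappa(x,t)$ on
$\Omega=[0,1]\times[-\pi,\pi]$, called the symbol. The theory of GLT sequences, which
began with Tilli \cite{Tilli} and Serra-Capizzano \cite{Serra03}, is a calculus for
such symbols. We refer to the book \cite{GS} for a full account.

Several results identify spaces of GLT sequences with spaces of functions. Barbarino
\cite{Bar17} showed that GLT sequences, modulo zero-distributed ones, correspond
isometrically to the measurable functions on $\Omega$. Kiran Kumar, Rajan and Sarath
Kumar \cite{KRS} gave versions for $L^p(\Omega)$. In both works, the existence of a
sequence with a prescribed symbol comes from a completeness theorem.

Kiran Kumar and Sarathkumar \cite{KS} replaced matrix sequences by single operators on
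a Hilbert space $\Hh$. They defined a seminorm $Q$, an associated normed space $L_G$ of
operators, and the closure $\G$ in $L_G$ of the span $E$ of certain weighted shifts
$T_{jk}$. Their main theorem \cite[Theorem 4.13]{KS} says that
$T_{jk}\mapsto e^{2\pi ijx}e^{ikt}$ extends to an isometric isomorphism of $\G$ onto
$L^2(\Omega)$. The isometry on $E$ is a computation. The substance of the theorem is
that every $\kappa\in L^2(\Omega)$ comes from an actual operator. This is not contained
in the results on sequences, because the truncations of one operator share entries and
cannot be chosen independently. In \cite{KS} it rests on Theorem 3.7 of that paper,
which asserts that $L_G$ is a Hilbert space and has the longest proof there. We know of
no other treatment.

In this article we write the operator down. On the basis vector of frequency $r$, it
acts by the Fourier partial sum of $\kappa$ of order $r/3$. This order is low enough
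for the relevant sampling grids to distinguish all the frequencies present. The mean
square of the columns is then exactly a multiple of a Ces\`aro mean of the partial sums
in Parseval's identity, and the theorem follows in a few lines. The whole proof consists
of Lemmas \ref{lem:Q} and \ref{lem:W} and Theorem \ref{thm:main}. It needs no Cauchy
sequences of operators, no verification of the parallelogram law, and no result from
GLT theory.

The idea of building a limit from approximants of growing order is classical. It
underlies the Riesz--Fischer theorem for Besicovitch almost periodic functions
\cite{Bes} and Marcinkiewicz's completeness theorem \cite{Mar} (see also \cite{BF}),
and Barbarino uses it for matrix sequences in \cite[Theorem 2.1]{Bar17}. In those
arguments the rate of growth is adapted to the given Cauchy sequence. What we add is
that, for GLT operators, one explicit rate serves all symbols. This makes the
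construction linear and its norm exactly computable.

Section 2 collects the definitions. Section 3 introduces the seminorm and the explicit
operator. In Section 4 we prove the isomorphism theorem, derive the results of
\cite{KS} on Locally Toeplitz (LT) operators and on truncations, and correct the
statement about $L_G$. Section 5 treats the computation of the symbol.

\section{Preliminaries}

We equip $[-\pi,\pi]$ with the measure $dt/2\pi$ and $\Omega$ with the measure
$dx\,dt/2\pi$, and we write $\|\cdot\|_2$ for $L^2$ norms. The functions
$\chi_{jk}(x,t)=e^{2\pi ijx}e^{ikt}$, $j,k\in\mathbb Z$, form an orthonormal basis of
$L^2(\Omega)$. Their span is denoted by $F$, and
$\hat\kappa(j,k)=\langle\kappa,\chi_{jk}\rangle$.

The next two definitions are those used in \cite{KS}; see also \cite{GS}. They are
needed only for Theorem \ref{thm:trunc}.

\begin{definition}
Let $A_n$ and $A_{n,h}$ be $n\times n$ matrices. The family $\{\{A_{n,h}\}_n\}_h$ is an
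\emph{approximating class of sequences} (a.c.s.) for $\{A_n\}_n$ if there are numbers
$c_h\to0$ and $\omega_h\to0$ with the following property. For each $h$ and all large
$n$, the difference $A_n-A_{n,h}$ is the sum of a matrix of rank at most $c_hn$ and a
matrix of spectral norm at most $\omega_h$.
\end{definition}

\begin{definition}\label{def:seq}
For $a$ Riemann integrable on $[0,1]$ and $f\in L^1[-\pi,\pi]$, let
$T_q(f)=[\hat f(s-s')]_{s,s'=1}^q$ and
\[
LT_n^M(a,f)=\Big(\bigoplus_{\nu=1}^M a(\nu/M)\,T_{\lfloor n/M\rfloor}(f)\Big)
\oplus O_{n\bmod M}.
\]
We call $\{A_n\}_n$ an \emph{LT sequence} with symbol $a\otimes f$ if
$\{\{LT_n^M(a,f)\}_n\}_M$ is an a.c.s.\ for it. We call it a \emph{GLT sequence} with
symbol $\kappa$, and write $\{A_n\}_n\GLT\kappa$, if it has an a.c.s.\ whose members
are finite sums of LT sequences, and the corresponding sums of symbols converge to
$\kappa$ in measure.
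\end{definition}

Let $I=(0,1]\cap\mathbb Q$, and let $\Hh=\bigoplus_{l\in I}H^2$ be a direct sum of
copies of the Hardy space of the circle. It has the orthonormal basis $e_{lr}$,
$l\in I$, $r\ge0$, where $e_{lr}$ is the function $e^{irt}$ in the $l$th summand. We
put $e_{lr}=0$ for $r<0$.

The space $L(\Hh)$ consists of the linear operators, bounded or not, whose domain
contains this basis. Everything below depends only on the \emph{columns} $Te_{lr}$, so
we identify operators with the same columns. Any choice of columns in $\Hh$ defines an
element of $L(\Hh)$.

For $a$ Riemann integrable and $f\in L^\infty[-\pi,\pi]$, the operator $T_{a,f}$ acts
on the $l$th summand as $a(l)$ times the Toeplitz operator with symbol $f$:
\begin{equation}\label{eq:Taf}
T_{a,f}\,e_{lr}=a(l)\sum_{k\in\mathbb Z}\hat f(k)\,e_{l,r+k}.
\end{equation}
The choice $a\otimes f=\chi_{jk}$ gives the weighted shifts
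$T_{jk}e_{lr}=e^{2\pi ijl}e_{l,r+k}$. We set
\[
\tau(g)=\sum_{j,k}\hat g(j,k)\,T_{jk}\quad(g\in F),\qquad E=\tau(F).
\]

\section{A seminorm and an explicit operator}

\subsection{The seminorm $Q$}

Throughout, $m=\lfloor\sqrt n\rfloor$ and $p=\lfloor n/m\rfloor$. Then
$m\le p\le m+2$, and hence $mp/n\to1$. Let
\[
I_m=\{1/m,2/m,\dots,1\},\qquad B_n=\{e_{lr}: l\in I_m,\ 0\le r<p\}.
\]
For $C\subseteq B_n$ put
\[
\|T\|_{n,C}=\Big(\frac1n\sum_{e\in C}\|Te\|^2\Big)^{1/2},
\qquad \|T\|_n=\|T\|_{n,B_n}.
\]
A sequence of sets $D_n\subseteq B_n$ is \emph{negligible} if $\#D_n=o(n)$.

\begin{definition}[\cite{KS}]
For $T\in L(\Hh)$, let
\[
Q(T)=\inf\Big\{\limsup_{n\to\infty}\|T\|_{n,B_n\setminus D_n}:
\{D_n\}_n\text{ negligible}\Big\}\in[0,\infty].
\]
The elements of $Z=\{T:Q(T)=0\}$ are the \emph{zero-distributed operators}. The space
$L_G=\{T:Q(T)<\infty\}/Z$ is normed by $Q$, and $\G$ is the closure in $L_G$ of the
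image of $E$.
\end{definition}

That $Q$ is a seminorm is part of the next lemma. We call $T$ \emph{regular} if
$\|T\|_{n,D_n}\to0$ for every negligible $\{D_n\}_n$. This is a uniform integrability
condition on the squared column norms. The regular operators form a vector space,
which contains every $T$ with $\sup_{l,r}\|Te_{lr}\|<\infty$.

\begin{lemma}\label{lem:Q}
$Q$ is a seminorm, with $\infty$ allowed as a value. We have
$Q(T)\le\limsup_n\|T\|_n$, with equality when $T$ is regular.
\end{lemma}

\begin{proof}
Homogeneity is clear. The triangle inequality follows from Minkowski's inequality,
because the union of two negligible sequences is negligible. The remaining claims
follow from
$\|T\|_{n,B_n\setminus D_n}\le\|T\|_n\le\|T\|_{n,B_n\setminus D_n}+\|T\|_{n,D_n}$.
\end{proof}

\subsection{The operator $W(\kappa)$}

For $\kappa\in L^2(\Omega)$ and $r\ge0$, let
$S_r\kappa=\sum_{|j|,|k|\le r/3}\hat\kappa(j,k)\chi_{jk}$. Define
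$W(\kappa)\in L(\Hh)$ by
\begin{equation}\label{eq:W}
W(\kappa)\,e_{lr}=\tau(S_r\kappa)\,e_{lr}
=\sum_{|j|,|k|\le r/3}\hat\kappa(j,k)\,e^{2\pi ijl}\,e_{l,r+k}.
\end{equation}
Each column is a finite sum, and $W$ is linear in $\kappa$.

\begin{lemma}\label{lem:W}
For every $\kappa\in L^2(\Omega)$ and $n\ge9$,
\[
\|W(\kappa)\|_n^2=\frac mn\sum_{r=0}^{p-1}\|S_r\kappa\|_2^2 .
\]
Consequently $\|W(\kappa)\|_n\to\|\kappa\|_2$.
\end{lemma}

\begin{proof}
Fix $r<p$. In \eqref{eq:W} we have $r+k\ge0$, so the vectors $e_{l,r+k}$ are
orthonormal. Since $m\ge3$, two indices $j,j'$ in \eqref{eq:W} satisfy
$|j-j'|\le2(m+1)/3<m$. Therefore
$\sum_{l\in I_m}e^{2\pi i(j-j')l}=m\delta_{jj'}$, and
\[
\sum_{l\in I_m}\|W(\kappa)e_{lr}\|^2
=\sum_{|k|\le r/3}\ \sum_{l\in I_m}
\Big|\sum_{|j|\le r/3}\hat\kappa(j,k)e^{2\pi ijl}\Big|^2
=m\,\|S_r\kappa\|_2^2 .
\]
Summing over $r$ gives the identity. By Parseval's identity
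$\|S_r\kappa\|_2^2\to\|\kappa\|_2^2$. The Ces\`aro means have the same limit, and
$mp/n\to1$.
\end{proof}

\section{GLT operators and their symbols}

\subsection{The isomorphism theorem}

\begin{theorem}\label{thm:main}
The map $\kappa\mapsto W(\kappa)+Z$ is a linear isometry of $L^2(\Omega)$ onto $\G$,
and it sends $\chi_{jk}$ to $T_{jk}+Z$. In particular, $\G$ is a Hilbert space with
orthonormal basis $\{T_{jk}+Z: j,k\in\mathbb Z\}$.
\end{theorem}

\begin{proof}
Let $g\in F$, and choose $d$ such that $S_rg=g$ for $r\ge d$. The columns of $W(g)$
and $\tau(g)$ have norm at most $\sum_{j,k}|\hat g(j,k)|$. The two operators agree on
all but at most $dm=o(n)$ vectors of $B_n$, so $\|W(g)-\tau(g)\|_n\to0$. Lemmas
\ref{lem:Q} and \ref{lem:W} now give
\[
W(g)+Z=\tau(g)+Z,\qquad Q(W(g))=\|g\|_2 .
\]
The same lemmas give $Q(W(\kappa))\le\|\kappa\|_2$ for every $\kappa\in L^2(\Omega)$.
Thus our map is a linear contraction into $L_G$ which is isometric on the dense
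subspace $F$. Hence it is an isometry. Its range is complete, and so is closed in
$L_G$. The image of $F$ is dense in this range and equals the image of $E$. The range
is therefore $\G$.
\end{proof}

\begin{remark}
Our notation resolves some inconsistencies in the printed definitions of \cite{KS}. The
exponent in $T_{jk}$ and the normalization of the measure are the ones used in the
computations there. Two further choices do not affect the theorem.
\begin{enumerate}
\item The definition of $Q$ in \cite{KS} is printed with $\#D_n\to0$, while the proofs
use $\#D_n=o(n)$. The literal reading replaces $Q$ by $\limsup_n\|\cdot\|_n$. Lemma
\ref{lem:Q} is then immediate, and the proof above is unchanged.
\item In \cite{KS} the set $B_n$ is defined with $r<m$, and the truncations with $r<p$.
The two sets differ by at most $2m$ vectors, so they give the same $Q$. Also, Lemma
\ref{lem:W} and Theorems \ref{thm:main} and \ref{thm:inner} use only that
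$m\le p\le m+2$, so they hold for either choice.
\end{enumerate}
\end{remark}

\begin{definition}[\cite{KS}]
An operator $T\in L(\Hh)$ is a \emph{GLT operator} if $Q(T-\tau(g_h))\to0$ for some
sequence $g_h\in F$, that is, if $T+Z\in\G$. If moreover $g_h\to\kappa$ in
$L^2(\Omega)$, we call $\kappa$ its \emph{symbol} and write $T\GLT\kappa$. An
\emph{LT operator} is an element of $T_{a,f}+Z$ for some $a,f$ as in \eqref{eq:Taf}.
\end{definition}

\begin{corollary}\label{cor:symbol}
Every GLT operator $T$ has exactly one symbol $\kappa\in L^2(\Omega)$. It is determined
by $T-W(\kappa)\in Z$ and depends linearly on $T$. Moreover,
\[
Q(T-\tau(g))=\|\kappa-g\|_2\quad(g\in F),\qquad
\hat\kappa(j,k)=\langle T+Z,\,T_{jk}+Z\rangle_{\G}.
\]
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, there is a unique $\kappa$ with $T-W(\kappa)\in Z$. It is
linear in $T$ and satisfies both identities. The first identity shows that
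$Q(T-\tau(g_h))\to0$ if and only if $g_h\to\kappa$.
\end{proof}

\subsection{LT operators and truncations}

\begin{theorem}\label{thm:LT}
If $a$ is Riemann integrable and $f\in L^\infty[-\pi,\pi]$, then every LT operator in
$T_{a,f}+Z$ is a GLT operator with symbol $a\otimes f$.
\end{theorem}

\begin{proof}
By \eqref{eq:Taf}, $\|T_{a,f}e_{lr}\|\le|a(l)|\,\|f\|_2$. The Riemann sums of $|a|^2$
converge to its integral, so $Q(T_{a,f})\le\|a\|_2\|f\|_2$. Let $b(x)$ and $u(t)$ be
trigonometric polynomials of periods $1$ and $2\pi$. Then
$T_{a,f}-\tau(b\otimes u)=T_{a-b,f}+T_{b,f-u}$, and hence
\[
Q\big(T_{a,f}-\tau(b\otimes u)\big)\le\|a-b\|_2\|f\|_2+\|b\|_2\|f-u\|_2 .
\]
Now let $b\to a$ and $u\to f$ in $L^2$.
\end{proof}

Order $B_n$ first by $l$ and then by $r$. The \emph{truncation} of $T$ is the
$n\times n$ matrix
\[
[T]_n=\big[\langle Te,e'\rangle\big]_{e',e\in B_n}\oplus O_{n\bmod m}.
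\]
We check Definition \ref{def:seq} directly for these matrices. The first step below is
a special case of the comparison in \cite[Section 3.1]{Bar18}. The second is the usual
passage from a Frobenius norm bound to an a.c.s.\ \cite{GS}.

\begin{theorem}\label{thm:trunc}
If $T\GLT\kappa$, then $\{[T]_n\}_n\GLT\kappa$.
\end{theorem}

\begin{proof}
First consider $\gamma T_{jk}$ with $\gamma\in\mathbb C$. Put
$a(x)=\gamma e^{2\pi ijx}$ and $f(t)=e^{ikt}$, so that
$[\gamma T_{jk}]_n=LT_n^m(a,f)$. Let $v_1,\dots,v_n$ be the standard basis of
$\mathbb C^n$, and let $1\le M\le n$. For all but at most $(|k|+1)M$ indices $s$, both
$s$ and $s+k$ lie in one Toeplitz block of $LT_n^M(a,f)$, say the $\nu$th. Then
\[
LT_n^M(a,f)\,v_s=a(\nu/M)\,v_{s+k},\qquad
0\le\frac\nu M-\frac sn\le\frac1M+\frac Mn ,
\]
where the inequalities come from
$(\nu-1)\lfloor n/M\rfloor<s\le\nu\lfloor n/M\rfloor$. Apply this both to a fixed $M$
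and to $m$. Apart from at most $(|k|+1)(M+m)=o(n)$ columns,
$LT_n^m(a,f)-LT_n^M(a,f)$ is a weighted shift whose weights have modulus at most
\[
2\pi|\gamma j|\Big(\frac1M+\frac Mn+\frac1m+\frac mn\Big).
\]
For large $n$ this bound is at most $4\pi|\gamma j|/M$. Thus $\{[\gamma T_{jk}]_n\}_n$
is an LT sequence with symbol $\gamma\chi_{jk}$. So for each $g\in F$, the sequence
$\{[\tau(g)]_n\}_n$ is a finite sum of LT sequences whose symbols add up to $g$.

Now choose $g_h\in F$ with $\|\kappa-g_h\|_2<h^{-2}$, and put $X=T-\tau(g_h)$. By
Corollary \ref{cor:symbol}, $Q(X)<h^{-2}$. Hence there is a negligible $\{D_n\}_n$ with
$\|X\|_{n,B_n\setminus D_n}\le h^{-2}$ for large $n$. Replace the columns of $[X]_n$
indexed by $D_n$ with zero. The resulting matrix has squared Frobenius norm at most
$n/h^4$, so at most $n/h^2$ of its singular values exceed $1/h$. By the singular value
decomposition, for large $n$ the matrix $[X]_n$ is the sum of a matrix of rank at most
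$\#D_n+n/h^2\le2n/h^2$ and a matrix of norm at most $1/h$. Therefore
$\{\{[\tau(g_h)]_n\}_n\}_h$ is an a.c.s.\ for $\{[T]_n\}_n$. Since $g_h\to\kappa$ in
measure, the result follows.
\end{proof}

\subsection{The ambient space}

This subsection is not used elsewhere. It determines which part of
\cite[Theorem 3.7]{KS} is true.

The completeness argument there defines the limit of a fast Cauchy sequence column by
column, and this can give the wrong operator. For example, let $X_h$ be the identity
with the columns $r<h$ replaced by zero. Every $X_h$ equals the identity in $L_G$, yet
each column of $X_h$ tends to zero. The method of Marcinkiewicz \cite{Mar} does apply.

\begin{proposition}\label{prop:LG}
$L_G$ is a Banach space, but its norm does not come from an inner product.
\end{proposition}

\begin{proof}
For completeness, it suffices to sum a series $\sum_{\nu\ge1}X_\nu$ with
$Q(X_\nu)<2^{-\nu}$. Choose negligible sequences $\{D_n^\nu\}_n$ and positive integers
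$R_1<R_2<\cdots$ such that
\[
\#D_n^\nu\le2^{-\nu}n,\qquad \|X_\nu\|_{n,B_n\setminus D_n^\nu}\le2^{-\nu}
\qquad\text{whenever }p>R_\nu .
\]
Let $Y_\nu$ be $X_\nu$ with the columns $r<R_\nu$ replaced by zero. Then
$X_\nu-Y_\nu\in Z$, and $Y=\sum_\nu Y_\nu$ is a finite sum on each basis vector. The
sets $D_n=\bigcup_{\nu:\,R_\nu<p}D_n^\nu$ form a negligible sequence, by dominated
convergence for the series $\sum_{\nu:\,R_\nu<p}\#D_n^\nu/n$. Since $Y_\nu$ vanishes on
$B_n$ when $R_\nu\ge p$, we get
$\|Y-\sum_{\nu\le h}Y_\nu\|_{n,B_n\setminus D_n}\le2^{-h}$ for all $n$ and $h$. Hence
$Q(Y-\sum_{\nu\le h}X_\nu)\le2^{-h}$, and the series converges to $Y$.

For the second claim, let $U$ be the orthogonal projection onto the closed span of
those $e_{lr}$ for which $\nu!\le r<(\nu+1)!$ with some even $\nu\ge2$. Let
$V=\mathrm{Id}-U$. Take $n=((\nu+1)!)^2$. Then $\|U\|_n^2\ge\nu/(\nu+1)$ if $\nu$ is
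even, and $\|V\|_n^2\ge\nu/(\nu+1)$ if $\nu$ is odd. Lemma \ref{lem:Q} gives
$Q(U)=Q(V)=1$. All columns of $U\pm V$ are unit vectors, so $Q(U\pm V)=1$. Thus
\[
Q(U+V)^2+Q(U-V)^2=2\ne4=2Q(U)^2+2Q(V)^2 .\qedhere
\]
\end{proof}

\section{Application}

The numerical procedure of \cite{KS} computes the Fourier coefficients of the symbol
as limits of finite sums; see \cite{SS} for the matrix version. It is based on
\cite[Theorem 4.16]{KS}, whose hypothesis is what we have called regularity. That
result also follows quickly from our construction.

\begin{theorem}\label{thm:inner}
Let $T\GLT\kappa$ and $T'\GLT\zeta$, and suppose that $T$ and $T'$ are regular. Then
\[
\lim_{n\to\infty}\frac1n\sum_{e\in B_n}\langle Te,T'e\rangle
=\langle\kappa,\zeta\rangle=\langle T+Z,\,T'+Z\rangle_{\G}.
\]
In particular,
\[
\hat\kappa(j,k)=\lim_{n\to\infty}\frac1n\sum_{e_{lr}\in B_n}
e^{-2\pi ijl}\,\langle Te_{lr},e_{l,r+k}\rangle .
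\]
\end{theorem}

\begin{proof}
For $g\in F$ the operator $T-W(g)$ is regular. By Lemma \ref{lem:Q} and Theorem
\ref{thm:main},
\[
\limsup_n\|T-W(g)\|_n=Q(T-W(g))=\|\kappa-g\|_2 .
\]
Since $\|W(g)\|_n\to\|g\|_2$, it follows that
$\limsup_n\big|\|T\|_n-\|\kappa\|_2\big|\le2\|\kappa-g\|_2$. As $g$ is arbitrary,
$\|T\|_n\to\|\kappa\|_2$. Apply this to the regular operators $T+i^\nu T'$,
$\nu=0,1,2,3$, and use the polarization identity. For the last formula take
$T'=T_{jk}$.
\end{proof}

\section{Conclusions}

Modulo zero-distributed operators, every GLT operator is given by \eqref{eq:W} for a
unique $\kappa\in L^2(\Omega)$. The identity in Lemma \ref{lem:W} yields both the
isometry and the surjectivity in the theorem of \cite{KS}. The space $\G$ inherits its
completeness and its inner product from $L^2(\Omega)$. The inner product could not
have come from $L_G$, which is only a Banach space.

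\end{document}
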